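\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\phib}{\bm{\phi}}
\newcommand{\xp}{\mathbf{x}_{\mathrm{p}}}
\newcommand{\xph}{\hat{\mathbf{x}}_{\mathrm{p}}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\LARGE \bf
A Direct Proof of Robust Safety for\\
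Integral Control Barrier Functions with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
A safety filter that compensates input delay acts on a prediction, and errors in that prediction disturb the closed loop.
Kiss, Da\c{s}, Molnar, and Ames showed that robust \emph{Integral Control Barrier Functions} (ICBFs) keep an inflated safe set forward invariant, and the safe set itself when the disturbance is small.
Their theorem assumes regular barriers, a bounded disturbance, a safe initial history, and a locally Lipschitz controller that satisfies the barrier inequalities on the inflated set.
We prove it at full strength by one short argument that serves both sets, for a single barrier as well as for joint state and input constraints.
The trajectory is shifted slightly along an explicit vector, the shifted curve cannot leave the set, and the shift is then sent to zero.
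The proof invokes neither Nagumo's theorem nor any other invariance or comparison theorem, and it does not differentiate the inflated barrier.
An example shows why the two-constraint case needs the input barrier to be independent of the state.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Control Barrier Functions (CBFs)~\cite{ames2017} turn the forward invariance of a set into a pointwise inequality for the controller.
Integral CBFs (ICBFs)~\cite{ames2021} regard the input as an additional state, so that input bounds can be treated in the same way.
When the input is delayed, predictor feedback~\cite{krstic2009,molnar2023} imposes the inequality at the state on which the input will act.

Predictions are inexact, so the inequality needs a margin.
Kiss, Da\c{s}, Molnar, and Ames~\cite{kiss2026} supplied one for ICBFs, drawing on input-to-state safety~\cite{kolathaya2019}, tunable gains~\cite{alan2022}, and robust CBFs~\cite{nanayakkara2025}.
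Their main result~\cite[Thm.~2]{kiss2026} gives invariance of an inflated set under bounded disturbances, and of the original safe set under small ones.
Its proof makes a boundary computation for each set and applies Nagumo's theorem~\cite{nagumo1942} to each.
For the inflated set, it also differentiates an auxiliary barrier, following~\cite[Thm.~3]{alan2022}, where the inverse of the class-$\mathcal{K}$ function is assumed continuously differentiable.
The case of two constraints is referred to the same reasoning, applied to each barrier.

The difficulty in this theorem is that the controller is constrained only \emph{on} the inflated set.
Short comparison arguments, such as that of~\cite[Thm.~1]{nanayakkara2025}, use the inequality outside the set and so do not apply.
Moreover, with two constraints, each inequality is known only on the intersection of two sets.
Invariance theorems that work from such information assume a transversality condition, typically a direction along which all active barriers increase~\cite{blanchini2008,maghenem2021,cohen2026}.
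The recent proof in~\cite{cohen2026}, which follows~\cite{blanchini2008}, glues these directions together by a partition of unity, solves a perturbed differential equation, and concludes by continuous dependence of solutions.

In this paper, we give a self-contained proof of~\cite[Thm.~2]{kiss2026}, with no added hypothesis, in three short steps.
First, one use of the arithmetic--geometric mean inequality gives the boundary estimate for both sets.
Second, that estimate yields a formula for an inward vector, valid also where two constraints meet.
Third, we add a small multiple of this vector to the given trajectory and check that the resulting curve cannot exit.
The four cases of the theorem are thus proved at once, without tangent cones, derivatives of an auxiliary barrier, or a second differential equation.

Several ingredients are borrowed.
The reduction to delay-free dynamics is that of~\cite{kiss2026,molnar2023}, and our mean inequality is a rearrangement of the completed square in~\cite{kiss2026}.
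Inflated sets are described as superlevel sets of the original barrier in~\cite{alan2023vehicles,alan2023pbf}.
Making a differential inequality strict by adding a small explicit function to a solution is a classical device~\cite{walter1970}.
Our contribution is the explicit inward vector and the assembly of these ideas into one elementary argument.

Section~\ref{sec:background} fixes the notation for ICBFs.
Section~\ref{sec:main} introduces the delay, then states and proves the theorem.
Section~\ref{sec:example} gives an example showing that the two barriers must be considered together, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Integral Control Barrier Functions}

Following~\cite{ames2021}, consider a plant with state $\x\in\R^n$ and input $\uu\in\R^m$ under an integral controller:
\begin{equation}
  \dot\x=\f(\x,\uu),\qquad \dot\uu=\phib(\x,\uu)+\qq(\x,\uu).
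  \label{eq:nodelay}
\end{equation}
The dynamics $\f$ and the nominal law $\phib$ are continuously differentiable, and $\qq$ is the safety correction.
We write
\begin{equation*}
  \z:=(\x,\uu),\qquad \F:=(\f,\ \phib+\qq),
\end{equation*}
so that $\F$ is locally Lipschitz whenever $\qq$ is.

A barrier is a continuously differentiable function $h_i:\R^{n+m}\to\R$.
We split its gradient as $\nabla h_i=(\nabla_{\x}h_i,\bb_i)$, where $\bb_i:=\nabla_{\uu}h_i$.
It comes with an extended class-$\mathcal{K}$ function $\alpha_i$, that is, a continuous, strictly increasing function with $\alpha_i(0)=0$, defined on an open interval containing zero and the values of $h_i$.
The ICBF inequality is $\bb_i^\top\qq\ge a_i$, where
\begin{equation}
  a_i:=-\nabla_{\x}h_i^\top\f-\bb_i^\top\phib-\alpha_i(h_i).
  \label{eq:a}
\end{equation}

\subsection{State and Input Constraints}

A state constraint $h_x(\x)\ge0$ is encoded by the extended barrier $h_e=\nabla h_x^\top\f+\alpha_x(h_x)$, with $\alpha_x$ of extended class $\mathcal{K}$~\cite{ames2021}.
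An input constraint is encoded by a barrier $h_u(\uu)$, for which
\begin{equation}
  \nabla_{\x}h_u=\zero.
  \label{eq:input_only}
\end{equation}
We will not use the special form of $h_e$, and we allow it to be any barrier.
The index set $I=\{e\}$ then describes a general single constraint, and $I=\{e,u\}$ describes joint constraints.
In either case the safe set is
\begin{equation}
  \Scal:=\{\z : h_i(\z)\ge0\ \ \forall i\in I\}.
  \label{eq:safe}
\end{equation}

\section{Robust Safety with Input Delay}
\label{sec:main}

We now recall the delayed setting and the three assumptions of~\cite{kiss2026}, and then prove the theorem.
The first assumption concerns the barriers.

\begin{assumption}
\label{as:regular}
For each $i\in I$, $\nabla h_i(\z)\ne\zero$ whenever $h_i(\z)\le0$.
\end{assumption}

\subsection{Predictor Feedback}

With a delay $\tau>0$, the input issued at time $t$ acts on the state $\xp(t):=\x(t+\tau)$.
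The controller has only an estimate $\xph(t)$ of this state, and the closed loop is
\begin{equation}
\begin{aligned}
  \dot\x(t)&=\f\big(\x(t),\uu(t-\tau)\big),\\
  \dot\uu(t)&=(\phib+\qq)\big(\xph(t),\uu(t)\big).
\end{aligned}
  \label{eq:closed}
\end{equation}
As in~\cite{kiss2026}, a solution with continuous input history is taken as given.
We need it only to be locally absolutely continuous for $t\ge0$ and to satisfy~\eqref{eq:closed} almost everywhere.
All statements refer to its interval of existence.

By~\eqref{eq:closed}, the pair $\z(t):=(\xp(t),\uu(t))$, $t\ge0$, satisfies
\begin{equation}
  \dot\z=\F(\z)+(\zero,\dd),
  \label{eq:z}
\end{equation}
where $\dd:=(\phib+\qq)(\xph,\uu)-(\phib+\qq)(\xp,\uu)$.

\begin{assumption}
\label{as:bounded}
There is a constant $\delta\ge0$ such that $\norm{\dd(t)}\le\delta$ at every time $t\ge0$.
\end{assumption}

To absorb $\dd$, the robust ICBF inequality of~\cite{kiss2026} requires $\bb_i^\top\qq\ge a_i+r_i$, with $r_i:=\mu_i(h_i)\norm{\bb_i}+\sigma_i(h_i)\norm{\bb_i}^2$.
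The gains $\mu_i,\sigma_i:\R\to\R_{>0}$ are continuous and nonincreasing.
By~\eqref{eq:a}, this inequality is the same as
\begin{equation}
  \nabla h_i^\top\F\ge-\alpha_i(h_i)+\mu_i(h_i)\norm{\bb_i}+\sigma_i(h_i)\norm{\bb_i}^2.
  \label{eq:robust}
\end{equation}

\subsection{Robust Safety}

The plant's motion up to time $\tau$ is fixed by the initial data, so its safety has to be assumed.

\begin{assumption}
\label{as:history}
$(\x(t),\uu(t-\tau))\in\Scal$ for $0\le t\le\tau$.
\end{assumption}

The inflated set of~\cite{kiss2026} is defined by the inequalities
\begin{equation*}
  h_i-\alpha_i^{-1}\!\left(-\frac{(\mu_i(0)-\delta)^2}{4\sigma_i(h_i)}\right)\ge0,\qquad i\in I.
\end{equation*}
Since $\alpha_i$ is increasing, we can write it without the inverse:
\begin{equation}
\begin{aligned}
  \Scal_\delta&:=\{\z : g_i(h_i(\z))\ge0\ \ \forall i\in I\},\\
  g_i(c)&:=\alpha_i(c)+\frac{(\mu_i(0)-\delta)^2}{4\sigma_i(c)}.
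\end{aligned}
  \label{eq:inflated}
\end{equation}
Clearly $\Scal\subseteq\Scal_\delta$.
We call a set $\Ccal$ \emph{forward invariant} if $\z(t_0)\in\Ccal$, $t_0\ge0$, implies $\z(t)\in\Ccal$ for all $t\ge t_0$.

\begin{theorem}[{\cite[Thm.~2]{kiss2026}}]
\label{thm:main}
Consider~\eqref{eq:closed} with $I=\{e\}$, or with $I=\{e,u\}$ and $h_u=h_u(\uu)$, under Assumptions~\ref{as:regular}--\ref{as:history}.
Let $\qq:\R^{n+m}\to\R^m$ be locally Lipschitz and satisfy~\eqref{eq:robust} on $\Scal_\delta$ for every $i\in I$.
Then $\Scal_\delta$ is forward invariant, and $(\x(t),\uu(t-\tau))\in\Scal_\delta$ for all $t\ge0$.
If $\delta\le\min_{i\in I}\mu_i(0)$, both conclusions also hold for $\Scal$.
\end{theorem}

The original statement also assumes feasibility conditions and continuously differentiable gains.
Feasibility matters for constructing $\qq$, but once $\qq$ is given, neither hypothesis is needed.

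\begin{proof}
Let $\Ccal$ be either $\Scal_\delta$ or, if $\delta\le\min_i\mu_i(0)$, the set $\Scal$.

\emph{Step 1: Boundary estimate.}
Each $g_i$ is continuous and strictly increasing, with $g_i(0)\ge0$.
Hence
\begin{equation*}
  \Ccal=\{\z : h_i(\z)\ge c_i\ \ \forall i\in I\},
\end{equation*}
where $c_i=0$ for $\Scal$, and $c_i\le0$ is the zero of $g_i$ for $\Scal_\delta$ (with $c_i=-\infty$ if there is none).
Call $i$ \emph{active} at a point of $\Ccal$ if $h_i=c_i$ there.
At such a point, use $\mu_i(c_i)\ge\mu_i(0)$ in~\eqref{eq:robust}, and apply $A+B\ge2\sqrt{AB}$ to the other two terms:
\begin{equation}
\begin{gathered}
  \nabla h_i^\top\F\ge M_i\norm{\bb_i},\\
  M_i:=\mu_i(0)+2\sqrt{-\alpha_i(c_i)\sigma_i(c_i)}.
\end{gathered}
  \label{eq:margin}
\end{equation}
We have $M_i=\mu_i(0)$ for $\Scal$, and $M_i=\mu_i(0)+|\delta-\mu_i(0)|$ for $\Scal_\delta$.
Either way, $M_i>0$ and $M_i\ge\delta$.

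\emph{Step 2: Inward vector.}
Suppose $\z_0:=\z(t_0)\in\Ccal$, and set
\begin{equation*}
  \w:=\F(\z_0)+\big(\nabla_{\x}h_e(\z_0),\zero\big).
\end{equation*}
For each $i$ active at $\z_0$, \eqref{eq:margin}, \eqref{eq:input_only}, and Assumption~\ref{as:regular} give
\begin{equation}
  \nabla h_i^\top\w\ge M_i\norm{\bb_i}+\norm{\nabla_{\x}h_i}^2>0\quad\text{at }\z_0.
  \label{eq:inward}
\end{equation}

\emph{Step 3: Shifted trajectory.}
Write $s:=t-t_0$, and for $0<\varepsilon\le1$ define
\begin{equation*}
  \y(t):=\z(t)+\varepsilon s\,\w.
\end{equation*}
Let $L$ be a Lipschitz constant of $\F$ on a ball centered at $\z_0$.
As $s\downarrow0$, $\y\to\z_0$ uniformly in $\varepsilon$.
So there is a $T>0$, independent of $\varepsilon$, such that for $0\le s\le T$ both $\y$ and $\z$ lie in this ball, the indices inactive at $\z_0$ satisfy $h_i(\y)>c_i$, and, by~\eqref{eq:inward}, the others satisfy
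\begin{equation}
  \nabla h_i(\y)^\top\w>sL\norm{\w}\norm{\nabla h_i(\y)}.
  \label{eq:T}
\end{equation}
By~\eqref{eq:z} and Assumption~\ref{as:bounded}, almost everywhere
\begin{equation*}
  \tfrac{\mathrm d}{\mathrm dt}h_i(\y)\ge\nabla h_i(\y)^\top\big(\F(\z)+\varepsilon\w\big)-\delta\norm{\bb_i(\y)}.
\end{equation*}
The right-hand side is continuous in $t$.
Whenever $\y\in\Ccal$ and $i$ is active at $\y$, \eqref{eq:margin} and~\eqref{eq:T} bound it from below by
\begin{multline*}
  \nabla h_i(\y)^\top\big(\F(\z)-\F(\y)+\varepsilon\w\big)\\
  \ge\varepsilon\big(\nabla h_i(\y)^\top\w-sL\norm{\w}\norm{\nabla h_i(\y)}\big)>0.
\end{multline*}
Thus, after any time in $[t_0,t_0+T)$ at which $\y\in\Ccal$, the active barriers increase for a while, and $\y$ stays in $\Ccal$ a little longer.
A continuous curve with this property cannot leave a closed set: otherwise, consider its last visit before a time at which it is outside.
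Since $\y(t_0)=\z_0$, we get $\y\in\Ccal$ on $[t_0,t_0+T]$.
Letting $\varepsilon\to0$ gives $\z\in\Ccal$ on the same interval.
As $t_0$ was any time with $\z(t_0)\in\Ccal$, the curve $\z$ has that property too, and $\Ccal$ is forward invariant.

Finally, Assumption~\ref{as:history} places $(\x(t),\uu(t-\tau))$ in $\Scal\subseteq\Ccal$ for $0\le t\le\tau$, and in particular $\z(0)\in\Ccal$.
For $t\ge\tau$, this pair equals $\z(t-\tau)\in\Ccal$.
\end{proof}

\begin{remark}[Other Levels]
Steps 2 and 3 take from Step 1 only the bound $\nabla h_i^\top\F\ge M_i\norm{\bb_i}$ at active points, with $M_i>0$ and $M_i\ge\delta$.
They therefore prove invariance of $\{\z : h_i(\z)\ge c_i\ \forall i\in I\}$ for any levels $c_i\le0$ with
\begin{equation*}
  \mu_i(c_i)+2\sqrt{-\alpha_i(c_i)\sigma_i(c_i)}\ge\delta,
\end{equation*}
provided~\eqref{eq:robust} holds wherever $i$ is active.
For instance, if $\delta\le\mu_u(0)$ in Theorem~\ref{thm:main}, one may take $c_u=0$ and inflate only $h_e$.
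The input constraint then holds exactly, even when $\delta>\mu_e(0)$.
\end{remark}

\begin{remark}[Special Case]
If~\eqref{eq:robust} holds on all of $\R^{n+m}$, Steps 2 and 3 can be skipped.
By monotonicity of $\alpha_i$, $\mu_i$, and $\sigma_i$, the bound~\eqref{eq:margin} then holds wherever $h_i\le c_i$.
So $\tfrac{\mathrm d}{\mathrm dt}h_i(\z)\ge0$ at almost every time with $h_i(\z)\le c_i$, and $h_i(\z)$ cannot fall below $c_i$.
\end{remark}

\section{An Example with Two Active Constraints}
\label{sec:example}

The proof uses~\eqref{eq:input_only} once, in~\eqref{eq:inward}.
We show that this property cannot simply be dropped.
In particular, the two-constraint statement does not follow from checking regularity and the boundary inequality for each barrier separately, even when the constraints are jointly feasible everywhere.

Let $n=m=1$, $f(x,u)=-x-u^2$, $\phi\equiv0$, and $q\equiv1$.
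Take
\begin{equation*}
  h_e=x-u^2,\qquad h_u=-x-u^2.
\end{equation*}
Here $h_e$ is the extended barrier of $h_x=x$ with $\alpha_x(c)=2c$, while $h_u$ deliberately violates~\eqref{eq:input_only}.
Choose $\alpha_i(c)=c$, $\mu_i(c)=\sigma_i(c)=e^{-c}$, and $\delta=1$.
Then $\Scal_\delta=\Scal=\{(0,0)\}$.

All other hypotheses hold.
Assumption~\ref{as:regular} follows from $\partial h_i/\partial x=\pm1$, and Assumption~\ref{as:bounded} from $d\equiv0$.
Assumption~\ref{as:history} holds for $x(0)=0$ and zero input history.
At the origin, $\F=(0,1)$ and $\nabla h_i=(\pm1,0)$, so both sides of~\eqref{eq:robust} vanish.

The constraints $b_iv\ge a_i+r_i$ also have a common solution $v$ at every point, as required in~\cite{kiss2026}.
Indeed, $b_e=b_u=-2u$, $a_e=2u^2$, and $a_u=0$.
For $u=0$ both constraints read $0\ge0$, and for $u\ne0$ both are met by $v=-Nu$ with $N$ large.

Nevertheless, $u(t)=t$, so $\z(t)\notin\Scal_\delta$ for every $t>0$.
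The two gradients at the origin are opposite, and no inward vector exists.
For a barrier $h_u$ that depends on the input alone, \eqref{eq:inward} excludes this configuration.

\section{Conclusion}
\label{sec:conclusion}

We gave an elementary proof of the robust safety theorem of~\cite{kiss2026} under its original hypotheses.
One boundary estimate covers the safe set and its inflation, one explicit vector points inward for all active constraints, and a shift of the trajectory along that vector yields forward invariance.
The proof also explains why joint state and input constraints need no separate transversality assumption: it follows from the regularity of each barrier, the robustness margin, and the independence of the input barrier from the state.

\begin{thebibliography}{99}

\bibitem{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

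\bibitem{ames2021}
A.~D. Ames, G.~Notomista, Y.~Wardi, and M.~Egerstedt, ``Integral control barrier functions for dynamically defined control laws,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~3, 2021.

\bibitem{krstic2009}
M.~Krstic, \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}. Birkh\"auser, 2009.

\bibitem{molnar2023}
T.~G. Molnar, A.~K. Kiss, A.~D. Ames, and G.~Orosz, ``Safety-critical control with input delay in dynamic environment,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~31, 2023.

\bibitem{kiss2026}
A.~K. Kiss, E.~Da\c{s}, T.~G. Molnar, and A.~D. Ames, ``Integral control barrier functions with input delay: Prediction, feasibility, and robustness,'' arXiv:2603.24566, 2026.

\bibitem{kolathaya2019}
S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol.~3, 2019, arXiv:1803.03035.

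\bibitem{alan2022}
A.~Alan, A.~J. Taylor, C.~R. He, G.~Orosz, and A.~D. Ames, ``Safe controller synthesis with tunable input-to-state safe control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022, arXiv:2103.08041.

\bibitem{nanayakkara2025}
R.~Nanayakkara, A.~D. Ames, and P.~Tabuada, ``Safety under state uncertainty: Robustifying control barrier functions,'' arXiv:2508.17226, 2025.

\bibitem{nagumo1942}
M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~24, pp.~551--559, 1942.

\bibitem{blanchini2008}
F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008, ch.~4.

\bibitem{maghenem2021}
M.~Maghenem and R.~G. Sanfelice, ``Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions,'' \emph{Automatica}, vol.~124, 2021, arXiv:1908.03980.

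\bibitem{cohen2026}
M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{alan2023vehicles}
A.~Alan, A.~J. Taylor, C.~R. He, A.~D. Ames, and G.~Orosz, ``Control barrier functions and input-to-state safety with application to automated vehicles,'' arXiv:2206.03568, 2022.

\bibitem{alan2023pbf}
A.~Alan, T.~G. Molnar, A.~D. Ames, and G.~Orosz, ``Parameterized barrier functions to guarantee safety under uncertainty,'' arXiv:2303.11385, 2023.

\bibitem{walter1970}
W.~Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.

\end{thebibliography}

\end{document}
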